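# The Exact Coherence Threshold of Distribution-Free Confidence Ellipsoids for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-Perturbed Sums (SPS) ellipsoids cover the parameter of a linear regression with probability at least $p$ whenever the noise terms are independent and symmetric. For subgaussian noise, bounds on their size that hold with probability $1-\delta$ are known if the $n$ regressors in $\mathbb R^d$ have leverages of order at most $1/\ln d$. We determine how far such guarantees can be improved by any method with the same coverage property. Suppose that $2^{-\ell}<(1-p)/(1-\delta)<2^{1-\ell}$ for an integer $\ell\ge1$, and let $h>d/n$. We prove that a size bound valid for all regressors with leverages at most $h$ exists if and only if $h<1/\ell$. For $p=0.95$ and $\delta<0.2$, the threshold is $1/5$ in every dimension. For $\ell\ge3$, large $d$ and $h<1/\ell$, the best such bound on the normalized squared radius is $d+\Theta(\sqrt d+\ln d/(1-\ell h))$, with constants depending only on $p$ and $\delta$. The classical value $d$ is thus attained to first order, except in a narrow window below the threshold. The upper bounds come from an explicit ellipsoid with the classical center and shape, whose radius uses leave-$\ell$-out prediction errors.

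## I. Introduction

The uncertainty of a least squares (LS) estimate is usually reported as an ellipsoid around it. For i.i.d. Gaussian noise of variance $\sigma^2$, its squared radius in the norm induced by the regressors is about $\sigma^2d$, where $d$ is the number of parameters. If we only know that the noise terms are independent and symmetric, this radius has no finite sample guarantee. It is natural to ask how much data, and how large an ellipsoid, such a guarantee requires.

The *Sign-Perturbed Sums* (SPS) method of Csáji, Campi and Weyer [2] builds exact confidence regions in this setting, together with an *ellipsoidal outer approximation* (EOA). The consistency, boundedness and sample complexity of SPS were studied in [3], [4] and [5]. Szentpéteri and Csáji [1] bounded the size of the EOA with probability $1-\delta$, for subgaussian noise and regressors of coherence at most $\kappa n^{1-\rho}$. At confidence level $p=1-q/m$, their result requires
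$$n^\rho\ \ge\ 2\kappa d^2\ln\big(4d(m-q)/\delta\big).\tag{1}$$
Their later analysis of ridge regression [6] replaces $d^2$ by $d$. For fixed $\delta$, both bounds exceed the classical size by a constant factor. These results do not say which of the losses are unavoidable.

Limitations that apply to all methods are known for location problems. The obstruction that all noise terms may have the same sign goes back to Lanke [7]. Zinovev [8] proved that finite, translation-equivariant intervals for a center of symmetry exist exactly when $1-p\ge2^{1-n}$, and constructed valid regions for a vector mean. The HulC method [9] uses the same probability for scalar targets, by splitting the data into about $\log_2(2/(1-p))$ batches. For regression with many parameters and heteroskedastic noise, variance estimators and tests were developed in [10]–[12], but their coverage guarantees are asymptotic.

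In this paper we find the limits of the results of [1] and [6] over all distribution-free methods. Let $\ell\ge1$ be an integer with $2^{-\ell}<(1-p)/(1-\delta)<2^{1-\ell}$. Our contributions are the following.

1. If $\kappa n^{1-\rho}>1$, the weakest condition that can replace (1) is $n^\rho>\ell\kappa d$. When it fails, no method has a size bound that holds for all admissible regressors.
2. For $\ell\ge3$ and large $d$, we determine the best worst-case bound on the squared radius. Its excess over $\sigma^2d$ is found up to constant factors, including the rate at which it diverges at the threshold.
3. A given regressor matrix admits a size bound if and only if it keeps full rank after any $\ell$ observations are deleted. For $\ell\ge3$, large $d$ and leverages at most $1/3$, we determine its optimal excess up to a factor of order $\ln d$.

The main new tool is Lemma 1, which bounds a noise term by observable quantities with failure probability $2^{-\ell}$. Several other ingredients are borrowed. Building a confidence ball from an unbiased estimate of the loss follows Li [13], and our loss estimates use the weights of [10], [11] and [17]. The sign counting in Lemma 1 is a variant of an argument of Odlyzko [14]. The lower bounds combine the obstruction of [7], [8] with the second moment method for mixtures [15].

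*Notations:* We write $[n]=\{1,\dots,n\}$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\circ$ is the entrywise product. $A_{SS}$ is the principal submatrix indexed by $S$. A vector is $\ell$-*sparse* if it has at most $\ell$ nonzero entries. Constants $c,C>0$ may change from line to line.

## II. Problem Setting

### A. Data Generation

We observe
$$Y_t=\varphi_t^{\mathrm T}\theta^*+W_t,\qquad t\in[n],$$
or $y=\Phi\theta^*+w$ in vector form. The matrix $\Phi\in\mathbb R^{n\times d}$ is deterministic and has rank $d<n$. Let
$$R=\Phi^{\mathrm T}\Phi,\qquad \bar R=R/n,\qquad H=\Phi R^{-1}\Phi^{\mathrm T},\qquad M=I-H.$$
The LS estimate is $\hat\theta=R^{-1}\Phi^{\mathrm T}y$, and the residual vector is $e=My=Mw$. The *leverages* $h_t=H_{tt}=\sum_sH_{ts}^2$ sum to $d$. Their maximum is denoted by $h_{\max}$.

### B. Assumptions

**A1.** *The noise terms are independent, and each is symmetric about zero.*

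**A2.** *Each $W_t$ is $\sigma$-subgaussian: $\mathbb E\exp(uW_t)\le\exp(u^2\sigma^2/2)$ for all $u\in\mathbb R$.*

As for SPS, coverage will be required under A1 alone. A2 is only used to bound sizes, and $\sigma$ is unknown to the method.

**A3.** *Any $d$ regressors are linearly independent, and $h_{\max}\le h$.*

The coherence of $\Phi$ is $nh_{\max}/d\ge1$. With $h=\kappa d/n^\rho$, A3 therefore consists of the excitation and coherence assumptions of [1]. There they are imposed for all sample sizes, but the bound for a given $n$ uses them only at that $n$. We keep $n$ fixed.

**A4.** *The numbers $p,\delta\in(0,1)$ and the integer $\ell\ge1$ satisfy*
$$2^{-\ell}<\beta<2^{1-\ell},\qquad\text{where }\ \beta\doteq\frac{1-p}{1-\delta}.$$

For $\delta<p$, this defines $\ell$ unless $\beta$ is a power of two. If $\delta<0.2$, the levels $p=0.9$, $0.95$ and $0.99$ give $\ell=4$, $5$ and $7$.

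### C. Size Bounds

A *$p$-level method* for $\Phi$ is a measurable, possibly randomized rule that maps $y$ to a set $\mathcal C\subseteq\mathbb R^d$, such that $\mathbb P(\theta^*\in\mathcal C)\ge p$ for all $\theta^*$ and all noises satisfying A1. The set may have any shape. Its radius is
$$\operatorname{rad}(\mathcal C)=\min_{\theta_0}\ \sup_{\theta\in\mathcal C}\|\Phi(\theta-\theta_0)\|,\qquad\operatorname{rad}(\emptyset)=0.$$
The ellipsoid $\{\theta:(\theta-\hat\theta)^{\mathrm T}\bar R(\theta-\hat\theta)\le r\}$ has squared radius $nr$.

We call $\gamma$ a *size bound* of the method if
$$\mathbb P\big(\operatorname{rad}^2(\mathcal C)\le\sigma^2\gamma\big)\ge1-\delta$$
for all $\theta^*$, all $\sigma>0$, and all noises satisfying A1 and A2. Let $\gamma^*(\Phi)$ be the infimum of the size bounds of all $p$-level methods, with $\inf\emptyset=\infty$. The best guarantee that can be given under A3 is
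$$\gamma^*(n,d,h)\doteq\sup\{\gamma^*(\Phi):\Phi\in\mathbb R^{n\times d}\text{ satisfies A3}\}.$$
These notions are unchanged by the substitution $\theta\mapsto R^{1/2}\theta$. We may therefore assume $R=I$ in the proofs.

## III. The Leave-$\ell$-Out Ellipsoid

### A. The Construction

For $S\subseteq[n]$, let $R_S=\sum_{t\notin S}\varphi_t\varphi_t^{\mathrm T}$. The *deletion margin* of $\Phi$ is
$$\tau\doteq\min_{|S|\le\ell}\lambda_{\min}\big(R^{-1/2}R_SR^{-1/2}\big)=\min\{x^{\mathrm T}Mx:\|x\|=1,\ x\text{ is }\ell\text{-sparse}\}.\tag{2}$$
Both expressions equal $1-\max_{1\le|S|\le\ell}\lambda_{\max}(H_{SS})$. Hence
$$1-\ell h_{\max}\ \le\ \tau\ \le\ 1-h_{\max}.\tag{3}$$

Suppose that $\tau>0$. For $|S|\le\ell$, let $\hat\theta_S$ be the LS estimate computed without the observations in $S$. For $t\in S$, define
$$e_{t,S}\doteq Y_t-\varphi_t^{\mathrm T}\hat\theta_S=W_t-\sum_{s\notin S}\varphi_t^{\mathrm T}R_S^{-1}\varphi_sW_s,\qquad e_t^*\doteq\max_{S\ni t,\ |S|\le\ell}|e_{t,S}|.\tag{4}$$

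**Algorithm 1.** Leave-$\ell$-out ellipsoid, for $\tau>0$ and $1-p>2^{-\ell}$.

1. If $h_{\max}\le1/3$, solve $(M\circ M)\psi=(h_1,\dots,h_n)^{\mathrm T}$. Otherwise, set $\psi_t=h_t/(1-h_t)^2$.
2. Let $\Psi=\operatorname{diag}(\psi)$, $A=H-M\Psi M$ and $b_t=\sum_sA_{ts}^2$.
3. Let $\omega=(I-H\circ H)^{-1}b$ and $N(x)=(\sum_t\omega_tx_t^4)^{1/4}$.
4. Let $B=2^{\ell+1}\max_t\omega_t^{1/4}e_t^*$ and $z=2(1-p-2^{-\ell})^{-1/2}$.
5. Compute
$$r=\frac1n\max\left\{0,\ e^{\mathrm T}\Psi e+\frac{zN(e)^2}{(1-h_{\max})^2}+\frac{2z^2B^2}{1-h_{\max}}\right\}.$$
6. Return $\mathcal E=\{\theta:(\theta-\hat\theta)^{\mathrm T}\bar R(\theta-\hat\theta)\le r\}$.

The system in step 1 is solvable, because $h_{\max}\le1/3$ and the Schur product theorem give
$$M\circ M=I-2\operatorname{diag}(h_1,\dots,h_n)+H\circ H\succeq I/3.\tag{5}$$
For either choice of $\psi$, we have $(M\Psi M)_{tt}=\sum_sM_{ts}^2\psi_s\ge h_t$. The matrix $H\circ H$ is symmetric and nonnegative, with row sums $h_t<1$, so $\omega=\sum_{k\ge0}(H\circ H)^kb$. It follows that, entrywise,
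$$A_{tt}\le0,\qquad\omega\ge b\ge0,\qquad(H\circ H)\omega\le\omega.\tag{6}$$

By the standard deletion formula, $(e_{t,S})_{t\in S}=M_{SS}^{-1}(e_t)_{t\in S}$. For fixed $\ell$, the algorithm thus takes $O(n^3+n^\ell)$ operations.

### B. Coverage

**Theorem 1.** *Assume A1, $\tau>0$ and $1-p>2^{-\ell}$. Then $\mathbb P(\theta^*\in\mathcal E)\ge p$.*

*Proof.* We first bound the LS error by an observable term and $N(w)$. We then bound $N(w)$ by $N(e)$ and a single noise term, which is finally controlled by the errors (4).

By A1, we may write $W_t=\varepsilon_ta_t$, where $a_t=|W_t|$ and the $\varepsilon_t$ are i.i.d. uniform signs, independent of the magnitudes. We condition on the magnitudes. Then $N_0\doteq N(w)$ and $B_0\doteq\max_t\omega_t^{1/4}a_t$ are constants. We will use that
$$\mathbb E\Big(\sum_{t\ne s}c_{ts}\varepsilon_t\varepsilon_s\Big)^2=\sum_{t<s}(c_{ts}+c_{st})^2\le2\sum_{t\ne s}c_{ts}^2.\tag{7}$$

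*Step i)* Let $X_1=\sum_{t\ne s}A_{ts}W_tW_s$. Since $A_{tt}\le0$,
$$\|\Phi(\hat\theta-\theta^*)\|^2=w^{\mathrm T}Hw=e^{\mathrm T}\Psi e+w^{\mathrm T}Aw\le e^{\mathrm T}\Psi e+X_1.\tag{8}$$
By (6), (7) and $2a_t^2a_s^2\le a_t^4+a_s^4$, we have $\mathbb EX_1^2\le2\sum_tb_ta_t^4\le2N_0^4$.

*Step ii)* Let $X_2=\sum_{t\ne s}\omega_tH_{ts}W_t^3W_s$. As $e_t=(1-h_t)W_t-\sum_{s\ne t}H_{ts}W_s$, Hölder's inequality gives
$$(1-h_{\max})N_0^4\le\sum_t\omega_tW_t^3e_t+X_2\le N_0^3N(e)+X_2.\tag{9}$$
Using (7), then $\omega_ta_t^4\le B_0^4$, and then (6), we get
$$\mathbb EX_2^2\le2\sum_{t,s}\omega_t^2H_{ts}^2a_t^6a_s^2\le B_0^4\sum_{t,s}\omega_tH_{ts}^2(a_t^4+a_s^4)\le2B_0^4N_0^4.$$
By Chebyshev's inequality, $X_1\le zN_0^2$ and $X_2\le zB_0^2N_0^2$ both hold, except with probability at most $4/z^2=1-p-2^{-\ell}$.

On this event, divide (9) by $(1-h_{\max})N_0^2$ and apply $uv\le(u^2+v^2)/2$ with $u=N_0$ and $v=N(e)/(1-h_{\max})$. This yields
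$$N_0^2\le\frac{N(e)^2}{(1-h_{\max})^2}+\frac{2zB_0^2}{1-h_{\max}},\tag{10}$$
which also holds trivially if $N_0=0$.

*Step iii)* The following lemma is proved in Appendix A.

**Lemma 1.** *Assume A1 and $\tau>0$. For every $t$, conditionally on the magnitudes of the noise terms,*
$$\mathbb P\big(|W_t|>2^{\ell+1}e_t^*\big)\le2^{-\ell}.$$

An index attaining $B_0$ is determined by the magnitudes, so we need the lemma for this one index only. Hence $B_0\le B$, except with probability at most $2^{-\ell}$. Together with (8) and (10), this gives $\|\Phi(\hat\theta-\theta^*)\|^2\le nr$ with probability at least $p$. ∎

### C. Size

**Theorem 2.** *Assume A1, A2, $h_{\max}\le1/3$, $\tau>0$ and $1-p>2^{-\ell}$. There is a constant $C$, depending only on $p$ and $\ell$, such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$nr\le\sigma^2\left(d+C\sqrt{d\ln(2/\delta)}+\frac{C\ln(2d/\delta)}{\tau}\right).$$

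*Proof.* We estimate the weights, and then the three terms of $r$.

*Step i)* The diagonal entries of $M\Psi M$ are the $h_t$. By (5),
$$\|M\Psi M\|_F^2=\psi^{\mathrm T}(M\circ M)\psi\le3\sum_th_t^2\le d.$$
If $t$ maximizes $|\psi_t|$, the $t$-th equation for $\psi$ gives $(1-h_t)^2|\psi_t|\le h_t+h_t(1-h_t)|\psi_t|$. Thus
$$\|\Psi\|\le\frac{h_t}{(1-h_t)(1-2h_t)}\le\frac32.\tag{11}$$
Since $HM=0$, we obtain $\|A\|_F^2\le2d$ and $\|A\|\le3/2$. Hence $\sum_tb_t\le2d$ and $b_t\le9/4$. The row and column sums of $H\circ H$ are at most $1/3$, so
$$\sum_t\omega_t\le3d,\qquad0\le\omega_t\le4.\tag{12}$$

*Step ii)* We use two standard facts. Under A1 and A2, for $u>0$, each of the inequalities
$$w^{\mathrm T}Qw\le\mathbb E\,w^{\mathrm T}Qw+C\sigma^2\big(\|Q\|_F\sqrt u+\|Q\|u\big),$$
$$f(w)\le C\sigma\big(\mathbb Ef(g)+L\sqrt u\big)$$
holds with probability at least $1-2\exp(-u)$. Here $C$ is absolute, $Q$ is any matrix, $g\sim\mathcal N(0,I_n)$, and $f$ is any seminorm with $f(x)\le L\|x\|$. These are the Hanson–Wright inequality and the tail form of Talagrand's comparison inequality [18, Secs. 6.2 and 8.6].

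For $Q=M\Psi M$, the mean is $\sum_th_t\mathbb EW_t^2\le\sigma^2d$. For $f(x)=N(Mx)$, (12) gives $L=\sqrt2$ and $\mathbb Ef(g)\le(9d)^{1/4}$. Therefore, with probability at least $1-4\exp(-u)$,
$$e^{\mathrm T}\Psi e\le\sigma^2\big(d+C\sqrt{du}+Cu\big),\qquad N(e)^2\le C\sigma^2\big(\sqrt d+u\big).$$

*Step iii)* A union bound over all sets $S$ in (4) would introduce a factor $\ln n$. The next lemma, proved in Appendix B, avoids it.

**Lemma 2.** *Assume A1, A2, $\tau>0$ and (12). For $u>0$, with probability at least $1-2\ell\exp(-u)$,*
$$\max_t\omega_t^{1/2}(e_t^*)^2\le C_\ell\,\sigma^2\big(u+\ln(2d)\big)/\tau,$$
*where $C_\ell$ depends only on $\ell$.*

Take $u=\ln((2\ell+4)/\delta)$ and insert the three bounds into the definition of $r$. As $\tau\le1$, the claim follows. ∎

## IV. Optimal Sample Complexity of Distribution-Free Confidence Ellipsoids

We now compare Algorithm 1 with all other methods. Throughout this section, $c$, $C$ and $d_0$ depend only on $p$ and $\delta$.

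**Theorem 3.** *Assume A4, and let $n>d\ge1$ and $h>d/n$.*

*(a) $\gamma^*(n,d,h)$ is finite if and only if $h<1/\ell$.*

*(b) If $\ell\ge3$, $d\ge d_0$ and $h<1/\ell$, then*
$$c\left(\sqrt d+\frac{\ln d}{1-\ell h}\right)\ \le\ \gamma^*(n,d,h)-d\ \le\ C\left(\sqrt d+\frac{\ln d}{1-\ell h}\right).$$

Under the assumptions of (b), as $d\to\infty$, the ratio $\gamma^*(n,d,h)/d$ tends to one exactly when $(1-\ell h)d/\ln d\to\infty$. The whole passage from the classical radius to the absence of any bound takes place in a window of leverages of width of order $\ln d/d$.

For an individual regressor matrix, the deletion margin takes the role of $1-\ell h$.

**Theorem 4.** *Assume A4, and let $\Phi$ have rank $d$.*

*(a) $\gamma^*(\Phi)$ is finite if and only if $\tau>0$.*

*(b) If $\ell\ge3$, $d\ge d_0$, $h_{\max}\le1/3$ and $\tau>0$, then*
$$c\big(\sqrt d+1/\tau\big)\ \le\ \gamma^*(\Phi)-d\ \le\ C\big(\sqrt d+(\ln d)/\tau\big).$$

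By Theorem 3(b) and (3), the logarithm cannot be removed from this upper bound. In the parameters of [1], the results read as follows.

**Corollary 1.** *Assume A4 and $\kappa n^{1-\rho}>1$. A size bound common to all regressors satisfying A3 with $h=\kappa d/n^\rho$ exists if and only if*
$$n^\rho>\ell\kappa d.$$
*Suppose further that $\ell\ge3$, $1-p>2^{-\ell}$, $n^\rho\ge(1+\eta)\ell\kappa d$ for some $\eta>0$, and $\lambda_{\min}(\bar R)\ge\lambda_0>0$. Then, under A1–A3, with probability at least $1-\delta$,*
$$\sup_{\theta\in\mathcal E}\|\theta-\hat\theta\|\le\sigma\left(\frac{d+C_\eta\sqrt d}{n\lambda_0}\right)^{1/2},$$
*where $C_\eta$ depends only on $p$, $\delta$ and $\eta$.*

*Proof.* The first claim is Theorem 3(a). The second follows from Theorem 2, since (3) gives $\tau\ge\eta/(1+\eta)$. ∎

**Remark 1.** The lower bounds use the size requirement only for standard Gaussian noise. They use coverage only for noise terms that are Gaussian or symmetric mixtures of two Gaussians. They therefore remain true if coverage is required only for the nonatomic subgaussian noises of [1], with arbitrary variance proxy.

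***Proof of Theorems 3 and 4.*** The first step derives the upper bounds from Section III. The second gives a general lower bound in terms of sparse disturbances that are hard to detect in the residuals. The last two steps construct such disturbances, for a given matrix and for the worst one.

*Step i)* Let $\beta'=(2^{-\ell}+\beta)/2$ and $\delta_1=\max\{0,\,1-(1-p)/\beta'\}$. Since $\beta'<\beta$, we have $\delta_1<\delta$. Consider the method that returns $\mathbb R^d$ with probability $\delta_1$, and otherwise runs Algorithm 1 at level $1-\beta'$. By Theorem 1, it misses $\theta^*$ with probability at most $(1-\delta_1)\beta'\le1-p$.

Theorem 2, with $\delta-\delta_1$ in place of $\delta$, gives the upper bound of Theorem 4(b). It also gives that of Theorem 3(b), by (3) and $h<1/\ell\le1/3$.

For arbitrary $\ell$ and $\tau>0$, (3) and (11) give $\|\Psi\|\le2/\tau^2$. Moreover, $\omega_t\le\|A\|^2/\tau$, and the deletion formula gives $e_t^*\le\|w\|/\tau$. Hence $nr\le C'\|w\|^2$, where $C'$ depends only on $p$, $\delta$ and a lower bound on $\tau$. Since $\mathbb E\|w\|^2\le n\sigma^2$, Markov's inequality and (3) prove the "if" parts of Theorems 3(a) and 4(a).

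*Step ii)* For $G\sim\mathcal N(0,I_d)$ and $\|v\|=\Delta$, let $F_\Delta(\gamma)=\mathbb P(\|G+v\|^2\le\gamma)$. This is nonincreasing in $\Delta$. The following lemma is proved in Appendix C.

**Lemma 3.** *Let $\gamma$ be a size bound of a $p$-level method. Then $F_0(\gamma)\ge1-\beta$. Further, let $x_1,\dots,x_J\in\mathbb R^n$ be nonzero and $\ell$-sparse, with $\|H(x_i-x_j)\|\ge2\Delta$ for $i\ne j$, and put*
$$\nu=\frac1J\Big(\sum_{i,j}\big[\exp(x_i^{\mathrm T}Mx_j)-1\big]\Big)^{1/2}+\frac1J\Big(\sum_j\exp(x_j^{\mathrm T}Mx_j)\Big)^{1/2}.$$
*Then*
$$1-p\ \ge\ 2^{1-\ell}\big(1-F_\Delta(\gamma)\big)(1-\delta-\nu).\tag{13}$$

By A4, $\zeta\doteq1-\delta-2^{\ell-1}(1-p)$ is positive. Suppose that $\nu\le\zeta/2$. Then (13) gives
$$1-F_\Delta(\gamma)\le\frac{1-\delta-\zeta}{1-\delta-\zeta/2}\le1-\frac\zeta2.$$
The variable $\|G+v\|^2$ has mean $d+\Delta^2$ and variance $2d+4\Delta^2$. Chebyshev's inequality therefore yields
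$$\gamma\ \ge\ d+\Delta^2-\sqrt{(4d+8\Delta^2)/\zeta}\ \ge\ d+\Delta^2/2-C\sqrt d.\tag{14}$$

If $\ell\ge3$, then $F_0(\gamma)\ge3/4$. By the central limit theorem, $\gamma-d\ge c\sqrt d$ for $d\ge d_0$. Then (14) gives $\Delta^2\le C(\gamma-d)$, and we conclude that
$$\gamma-d\ \ge\ c\big(\sqrt d+\Delta^2\big)\qquad\text{if }\ell\ge3\text{ and }d\ge d_0.\tag{15}$$

*Step iii)* Let $f$ be an $\ell$-sparse unit vector attaining the minimum in (2). Then $\|Mf\|^2=\tau$ and $\|Hf\|^2=1-\tau$. Choose $u_0>0$ and $J\ge2$, depending only on $\zeta$, such that
$$\sqrt{\exp(u_0)-1}+\sqrt{\exp(u_0)/J}\le\zeta/2.$$
For any $a>0$ with $a^2\tau\le u_0$, the vectors $x_j=(j/J)af$ satisfy the conditions of Lemma 3 with
$$\nu\le\zeta/2,\qquad\Delta^2=\frac{a^2(1-\tau)}{4J^2}.$$

If $\tau=0$, then $a$ is arbitrary, and (14) shows that no size bound exists. This completes Theorem 4(a). If $\tau>0$, take $a^2=u_0/\tau$. Then $1/\tau\le1+C\Delta^2$, so (15) completes Theorem 4(b). For all $\ell$ and $d$, (14) also gives
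$$\gamma^*(\Phi)\ \ge\ d+c/\tau-C\sqrt d.\tag{16}$$

*Step iv)* We use the matrices of Lemma 5 in Appendix D. They may contain $d$ dependent regressors, which we repair by perturbation. The matrices whose $d\times d$ minors are all nonzero are dense, and $H$ is continuous on the matrices of rank $d$. Thus, a matrix with $h_{\max}<h$ can be made to satisfy A3 with an arbitrarily small change in $H$ and $\tau$.

Let $h\ge1/\ell$. If $n\le\ell d$, Lemma 5(b) gives a matrix with $h_{\max}=d/n<h$ and $\tau=0$. If $n>\ell d$, then $n-\ell\ge d$, and we apply Lemma 5(a) with $J=1$ and $h'$ increasing to $1/\ell$. This gives $h_{\max}<h$ and $\tau\le1-\ell h'\to0$. In both cases, A3 allows arbitrarily small $\tau$. Theorem 4(a) and (16) now complete Theorem 3(a).

Finally, let $\ell\ge3$ and $d/n<h<1/\ell$. Choose $h'\in[d/n,h)$ with $1-\ell h'\le2(1-\ell h)$, and let $J=\lfloor d/2\rfloor$. As $n-\ell J>\ell d/2\ge d$, Lemma 5(a) applies. With its vectors $f_j$, set
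$$x_j=af_j,\qquad a^2=\frac{\ln J}{2(1-\ell h')}.$$
For $i\ne j$, we then have
$$x_i^{\mathrm T}Mx_j=0,\qquad x_j^{\mathrm T}Mx_j=\tfrac12\ln J,\qquad\|H(x_i-x_j)\|^2=\frac{\ell h'\ln J}{1-\ell h'}.$$
Hence $\nu\le2J^{-1/4}\le\zeta/4$ for $d\ge d_0$. After a small perturbation, $\Phi$ satisfies A3, and the same vectors satisfy the conditions of Lemma 3 with
$$\nu\le\zeta/2,\qquad\Delta^2=\frac{\ell h'\ln J}{8(1-\ell h')}.$$
For $d\ge6$, we have $\frac12\ln d\le\ln J\le\sqrt d$, and so
$$\frac{\ln d}{4(1-\ell h)}\le\frac{\ln J}{1-\ell h'}=8\Delta^2+\ln J\le8\Delta^2+\sqrt d.$$
The lower bound of Theorem 3(b) follows from (15). ∎

## V. An FIR Example

Consider the finite impulse response (FIR) system
$$Y_t=\sum_{i=1}^d\theta_i^*U_{t-i}+W_t,\qquad t\in[kd].$$
Let $U_t=1$ for $t=0,d,\dots,(k-1)d$, and $U_t=0$ otherwise. Each coordinate vector occurs $k$ times as a regressor, so $h_{\max}=1/k$ and $\tau=\max\{0,1-\ell/k\}$.

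Let $p=0.95$ and fix $\delta<0.2$. With five impulses, no method has a size bound, by Theorem 4(a). With six impulses, Theorem 2 gives the size bound $d+O(\sqrt d)$ for Algorithm 1.

The SPS EOA does not reach this threshold. For each of $m-1$ random sign sequences, it maximizes the squared norm of the reference sum, subject to this norm not exceeding that of the perturbed sum. It then takes the $q$-th largest value [2].

Suppose that a sign sequence is constant on the $k$ time instants belonging to some coordinate. This coordinate then contributes equally to both norms. The entire line through $\hat\theta$ in that direction is feasible, and the value is infinite. A sequence has no such coordinate with probability $(1-2^{1-k})^d$. A bounded EOA needs at least $m-q$ finite values, so Markov's inequality gives
$$\mathbb P(\text{the SPS EOA is bounded})\le p^{-1}(1-2^{1-k})^d.$$
For this input, the SPS EOA thus needs at least $\log_2d-O(1)$ impulses.

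## VI. Discussion

The threshold has a simple cause. If $h\ge1/\ell$, then $\ell$ observations can carry almost all the information about one direction. Large symmetric disturbances on them imitate a change of the parameter with probability at least $2^{1-\ell}$, which is more than the method can afford. Theorem 1 shows that this is the only obstruction to a size bound. Near the threshold, about $d/2$ separate groups of observations can each hide such disturbances, which explains the term $\ln d$.

At the 95% level with $\delta<0.2$, the critical leverage is $0.2$. This happens to be the value that Huber suggested, on heuristic grounds, as the limit of safe leverages [16, Sec. 7.2].

The results have limitations. The constants of Algorithm 1 are large, since $B^2$ contains the factor $4^{\ell+1}$, and its cost grows like $n^\ell$. It shows what is attainable, and we do not claim that it outperforms SPS in moderate dimensions. For $\ell\le2$ we have determined the threshold but not the optimal radius. The boundary case in which $\beta$ is a power of two is not treated.

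## VII. Conclusion

We have determined how far size guarantees for confidence regions under independent symmetric noise can be improved. Under A4, and for coherence bounds larger than one, they are possible exactly when $n^\rho>\ell\kappa d$. For $\ell\ge3$, any fixed relative margin in this inequality suffices to attain the classical radius to first order as $d$ grows, and the optimal worst-case excess is known up to constant factors. It remains open to find these constants and a practical algorithm that attains them.

## Appendix A: Proof of Lemma 1

Condition on the magnitudes and on $W_t$. We may assume $W_t\ne0$. By (4), for $S\ni t$ with $|S|\le\ell$,
$$e_{t,S}/W_t=1-Z_S,\qquad Z_S=\sum_{s\notin S}c_{S,s}\varepsilon_s,$$
where the coefficients $c_{S,s}$ are deterministic. Let $c_0=2^{-\ell-1}$. The event in the lemma is that $|Z_S-1|<c_0$ for all these sets $S$.

Start from $S_1=\{t\}$, and do the following for $j=1,\dots,\ell$. If all coefficients of $Z_{S_j}$ are smaller than $c_0$ in absolute value, Lemma 4 proves the claim. Otherwise, choose $s_j\notin S_j$ with $|c_{S_j,s_j}|\ge c_0$, and set $S_{j+1}=S_j\cup\{s_j\}$. This procedure is deterministic, and it only uses the sums $Z_{S_j}$ with $|S_j|=j\le\ell$.

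It remains to treat the case in which $s_1,\dots,s_\ell$ have all been chosen. Fix all other signs. Then $Z_{S_j}$ depends only on $\varepsilon_{s_j},\dots,\varepsilon_{s_\ell}$, and flipping $\varepsilon_{s_j}$ changes it by at least $2c_0$. Given $\varepsilon_{s_{j+1}},\dots,\varepsilon_{s_\ell}$, at most one value of $\varepsilon_{s_j}$ satisfies $|Z_{S_j}-1|<c_0$. Taking $j=\ell,\ell-1,\dots,1$ in turn, we see that at most one of the $2^\ell$ sign patterns satisfies all the conditions. ∎

## Appendix B: Proof of Lemma 2

We delete the observations one at a time, and apply a weighted union bound to the increments.

For $|S|\le\ell$ and $s\notin S$, let $k(s|S)=\varphi_s^{\mathrm T}R_S^{-1}\varphi_s$. These are the leverages after deleting $S$, so they lie in $[0,1]$ and sum to $d$.

Fix $t\in S$. Let $m_S\in\mathbb R^n$ have entries $\varphi_t^{\mathrm T}R_S^{-1}\varphi_s$ for $s\notin S$, and zero entries on $S$. Then
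$$e_{t,S}=W_t-m_S^{\mathrm T}w,\qquad\|m_S\|^2=\varphi_t^{\mathrm T}R_S^{-1}\varphi_t\le1/\tau.$$
Let $S'=S\cup\{s\}$ have at most $\ell$ elements. Direct multiplication gives $m_S^{\mathrm T}m_{S'}=\|m_S\|^2$. Also, $R_{S'}\succeq(1-k(s|S))R_S$ implies $\|m_S\|^2\ge(1-k(s|S))\|m_{S'}\|^2$. Therefore
$$\|m_{S'}-m_S\|^2=\|m_{S'}\|^2-\|m_S\|^2\le k(s|S)/\tau.\tag{17}$$

A *path* is a sequence $(t,s_1,\dots,s_j)$ of distinct indices with $0\le j<\ell$. Write $S_i=\{t,s_1,\dots,s_i\}$, $k_0=1$ and $k_i=k(s_i|S_{i-1})$. The increment of the path is $D=e_{t,S_j}-e_{t,S_{j-1}}$ if $j\ge1$, and $D=e_{t,\{t\}}=e_t/(1-h_t)$ if $j=0$. In the latter case, the coefficient vector of $D$ as a linear function of $w$ has squared norm $1/(1-h_t)\le1/\tau$. Together with (17), this shows that $D$ is always subgaussian with variance proxy $\sigma^2k_j/\tau$.

Give the path the weight
$$\pi=\frac{\omega_t}{3d}\prod_{i=1}^j\frac{k_i}{d}.$$
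For each $j$, the weights sum to at most one. Hence, with probability at least $1-2\ell\exp(-u)$, every path with $\pi>0$ satisfies
$$D^2\le\frac{2\sigma^2k_j}{\tau}\big(u+\ln(1/\pi)\big).\tag{18}$$

Now fix $t$ with $\omega_t>0$, and $S\ni t$ with $|S|\le\ell$. Order $S\setminus\{t\}$ so that $s_i$ maximizes $k(\cdot|S_{i-1})$ among the remaining elements. We claim that
$$k_j\le2\ell k_i\qquad\text{for }1\le i\le j.$$
This is clear if $k_i\ge1/(2\ell)$. Otherwise, the ordering gives $R_{S_{j-1}}\succeq(1-\ell k_i)R_{S_{i-1}}\succeq R_{S_{i-1}}/2$. Then $k_j\le2k(s_j|S_{i-1})\le2k_i$, which proves the claim.

Consider an initial segment $(t,s_1,\dots,s_j)$ of this ordering. If $k_j=0$, its increment is zero. Otherwise, the claim shows that $\pi>0$ and
$$\ln(1/\pi)\le\ln(3d/\omega_t)+\ell\ln(2\ell d/k_j).$$
We have $\omega_t\le4$ and $k_j\le1$, and the functions $\sqrt x\ln(1/x)$ and $x\ln(1/x)$ are bounded above. Thus (18) gives
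$$\omega_t^{1/2}D^2\le C_\ell\,\sigma^2\big(u+\ln(2d)\big)/\tau.$$
Since $e_{t,S}$ is the sum of at most $\ell$ such increments, the lemma follows. ∎

## Appendix C: Proof of Lemma 3

Assume $R=I$. Write the method as $\mathcal C(\hat\theta,e,\xi)$, where $\xi$ is its independent randomization. Let $g\sim\mathcal N(0,I_n)$. Then $G=\Phi^{\mathrm T}g\sim\mathcal N(0,I_d)$ is independent of $Mg$.

Draw $\theta^*$ uniformly from $[-K,K]^d$. For a fixed $x\in\mathbb R^n$, let $P(x)$ be the probability that the method misses $\theta^*$ when $w=g+x$.

For i.i.d. uniform signs $\varepsilon$, the noise $g+\varepsilon\circ x_j$ satisfies A1. The events $\varepsilon\circ x_j=x_j$ and $\varepsilon\circ x_j=-x_j$ are disjoint, and each has probability at least $2^{-\ell}$. Coverage thus implies
$$1-p\ge P(0),\qquad1-p\ge2^{-\ell}\big(P(x_j)+P(-x_j)\big).\tag{19}$$

If $w=g+x$, then $\hat\theta=\theta^*+\Phi^{\mathrm T}x+G$ and $e=Mg+Mx$. A translation by $v$ changes the uniform law on the cube by at most $\|v\|_1/(2K)$ in total variation. Up to an error $o(1)$ as $K\to\infty$, we may therefore replace $\hat\theta$ by a uniform point $\vartheta$ of the cube, independent of $(g,\xi)$, and $\theta^*$ by $\vartheta-\Phi^{\mathrm T}x-G$.

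The likelihood ratio of $Mg+Mx$ with respect to $Mg$ is
$$L_x=\exp\big(x^{\mathrm T}Mg-x^{\mathrm T}Mx/2\big).$$
Let $\mathcal C_0=\mathcal C(\vartheta,Mg,\xi)$, and let
$$Q_x=\mathbb P\big(\vartheta-\Phi^{\mathrm T}x-G\in\mathcal C_0\ \big|\ \vartheta,Mg,\xi\big).$$
We obtain
$$P(x)=\mathbb E\big[L_x(1-Q_x)\big]+o(1).\tag{20}$$
Let $E$ be the event $\operatorname{rad}^2(\mathcal C_0)\le\gamma$. The same replacement with $x=0$, and the size bound for $w=g$, give $\mathbb P(E)\ge1-\delta-o(1)$.

On $E$, the set $\mathcal C_0$ lies in a ball of radius $\sqrt\gamma$, so $Q_0\le F_0(\gamma)$. Letting $K\to\infty$ in (19) and (20), we get $1-p\ge(1-\delta)(1-F_0(\gamma))$. This is the first claim.

The points $\vartheta-\Phi^{\mathrm T}x_j$ are pairwise at least $2\Delta$ apart. At most one of them is closer than $\Delta$ to the center of the ball. On $E$, we thus have $Q_{x_j}\le F_\Delta(\gamma)$ for all but at most one $j$. With $\bar L=J^{-1}\sum_jL_{x_j}$, it follows that
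$$\frac1J\sum_jP(x_j)\ge\big(1-F_\Delta(\gamma)\big)\Big(\mathbb P(E)-\mathbb E|\bar L-1|-\frac1J\,\mathbb E\max_jL_{x_j}\Big)-o(1).$$

We have $\mathbb EL_x=1$ and $\mathbb EL_{x_i}L_{x_j}=\exp(x_i^{\mathrm T}Mx_j)$. The bounds
$$\mathbb E|\bar L-1|\le(\operatorname{Var}\bar L)^{1/2},\qquad\mathbb E\max_jL_{x_j}\le\Big(\sum_j\mathbb EL_{x_j}^2\Big)^{1/2}$$
show that the two subtracted expectation terms sum to at most $\nu$. The same argument applies to the vectors $-x_j$. Averaging the second inequality of (19) over $j$ and letting $K\to\infty$ proves (13). ∎

## Appendix D: Technical Lemmas

**Lemma 4.** *Let $c_0=2^{-\ell-1}$, and let $Z=\sum_{s\ge1}c_s\varepsilon_s$ be a finite sum with i.i.d. uniform signs and $|c_s|<c_0$ for all $s\ge1$. Then $\mathbb P(|Z-1|<c_0)\le2^{-\ell}$.*

*Proof.* We use the reflection principle. For $j\in[2^\ell]$, let $u_j=(2j-1)c_0\in(0,1-c_0]$. Consider the map that flips all signs after the first partial sum that is at least $u_j$, and does nothing if there is no such sum. It is an involution, so it preserves probability.

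If $|Z-1|<c_0$, such a first partial sum exists, and its value $T$ lies in $[u_j,u_j+c_0)$. The new total $2T-Z$ then lies in
$$I_j=(2u_j-1-c_0,\ 2u_j-1+3c_0).$$
Hence $\mathbb P(|Z-1|<c_0)\le\mathbb P(Z\in I_j)$ for every $j$. The $2^\ell$ intervals $I_j$ are disjoint, which proves the claim. ∎

**Lemma 5.** *Let $n>d$.*

*(a) Suppose that $d/n\le h'<1/\ell$, $J\in[d]$ and $n-\ell J\ge d$. There are a matrix $\Phi$ with $R=I$ and $h_{\max}\le h'$, and orthonormal $\ell$-sparse vectors $f_1,\dots,f_J$, such that $f_i^{\mathrm T}Hf_j$ equals $\ell h'$ for $i=j$ and zero otherwise.*

*(b) If $n\le\ell d$, there is a matrix $\Phi$ with $R=I$, $h_{\max}=d/n$ and $\tau=0$.*

*Proof.* A positive semidefinite matrix of rank at most $k$ is a sum of $k$ matrices $\varphi\varphi^{\mathrm T}$ whose vectors $\varphi$ have equal norms. To see this, write it as $X^{\mathrm T}X$, where $X$ has $k$ rows. By the Schur–Horn theorem [19], there is an orthogonal $O$ such that $OXX^{\mathrm T}O^{\mathrm T}$ has constant diagonal. The rows of $OX$ are the required vectors. We call this an *equal-norm decomposition*.

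(a) For each $j\in[J]$, take $\ell$ regressors equal to $\sqrt{h'}$ times the $j$-th coordinate vector. Let $f_j$ be the normalized indicator vector of their indices. Obtain the other $n-\ell J$ regressors from an equal-norm decomposition of
$$\operatorname{diag}\big((1-\ell h')I_J,\ I_{d-J}\big).$$
Their squared norm is $(d-\ell Jh')/(n-\ell J)\le h'$. Thus $R=I$ and $h_{\max}\le h'$. Finally, $\Phi^{\mathrm T}f_j$ is $\sqrt{\ell h'}$ times the $j$-th coordinate vector.

(b) If $d=1$, take $\varphi_t=n^{-1/2}$. All $n\le\ell$ observations can be deleted, so $\tau=0$.

If $d\ge2$, let $k=\lceil n/d\rceil$ and $u=kd/n-1\in[0,1)$. Then $2\le k\le\ell$. Also $n-k\ge d-1$, because $n/d\le n-d+1$. Take $k$ regressors from an equal-norm decomposition of $\operatorname{diag}(1,u,0,\dots,0)$, and $n-k$ from one of $\operatorname{diag}(0,1-u,1,\dots,1)$. All squared norms equal $d/n$, and $R=I$. Deleting the first $k$ regressors leaves a singular matrix, so $\tau=0$. ∎
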